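\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\pinf}{p_{\mathrm{inf}}}
\newcommand{\pheal}{p_{\mathrm{rec}}}
\newcommand{\pinit}{p_{\mathrm{init}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\underline{0}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\alg}{\texttt{SISLearn}}

\title{One Step at a Time: A Short Proof of the\\ Learning Guarantee for SIS Epidemics}
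\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Susceptible-Infected-Susceptible (SIS) epidemic, vertices are infected again and again, so one trajectory can reveal the contact graph. Elahi, M\"urmann and Thiran (2025) showed that their algorithm \alg{} recovers the graph once the relevant configurations have been observed often enough. Their proof uses a stationarity assumption, a concentration theorem for contracting Markov chains, and seven lemmas. We give a self-contained proof with one elementary lemma. The idea is to compare each observed infection frequency with the average one-step infection probability along the observed trajectory, so that the stationary distribution never appears. The proof works from any initial state and removes the contraction coefficient from the required number of observations. We also make precise two points in the original statement, and show by examples that it is false if they are read otherwise.
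\end{abstract}

\section{Introduction}
Deciding whom to vaccinate during an outbreak calls for knowledge of who can infect whom. This contact network is seldom available, and it must be inferred from a record of who was infected when. In the \emph{Susceptible-Infected-Susceptible} (SIS) model, recovery confers no immunity, so the same edges are tried many times during a single outbreak. The resulting observations are plentiful but strongly dependent.

\citet{elahi} proposed an inclusion-exclusion algorithm, \alg, for this problem. Their learning guarantee (their Theorem~3.1) says that it returns the true graph if certain configurations occur sufficiently often in the data. This paper gives a simpler proof of that theorem.

\paragraph{Motivating Example.}
Take a network with $40$ vertices, maximum degree $10$ and recovery probability $1/2$, as in the experiments of \citet{elahi}. Their guarantee pays for dependence through a factor $(1-\theta)^{-2}$, where $\theta$ is the contraction coefficient of the whole epidemic. Here that factor is at least $2^{58}$ (Remark~\ref{rem:theta}). Yet given the past, whether one susceptible individual falls ill in the next round is a coin toss whose bias is set by that individual's contacts. This local fact turns out to be all that the guarantee needs.

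\paragraph{Structure Learning.}
\alg{} builds a superset of each neighborhood and then prunes it, following the approach of \citet{bresler} for Ising models. Its original analysis defines influences under the stationary distribution of a restarted epidemic and bounds them in three lemmas. Four further lemmas control their estimators, by applying the theorem of \citet{kr} to the chain sampled at random times. \citet{sridhar} describe the resulting guarantee as the best known for exact recovery in SIS epidemics, and we know of no other proof of it. We keep the algorithm, the two influence bounds and the final loop argument of \citet{elahi}. We replace the whole probabilistic part.

\paragraph{Martingale Methods.}
Learning a graph from its dynamics without stationarity is not a new idea; see \citet{bgs} for Glauber dynamics. Closest to our approach is the work of \citet{duarte} on networks of neurons. They compare empirical transition probabilities of frequently observed patterns, and control them by a martingale bound (their Propositions~1 and~2). For accuracy $\eps$ and $m$ occurrences in $T$ rounds, that bound has exponent $2\eps^2m^2/T$. The theorem considered here places no limit on $T$, so we normalize by the random number of occurrences instead. This device is also standard \citep{delapena,howard}, and rests on the exponential method of \citet{hoeffding}. We prove the case we need in a few lines.

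\paragraph{Original Contributions.}
Our contribution is the observation that this elementary tool suffices.
\begin{itemize}
\item We derive the learning guarantee from one lemma, which covers both kinds of influence and every data-dependent choice made by the algorithm (Section~\ref{sec:learning}, with proofs in Appendix~\ref{app:proofs}). No external concentration theorem is used.
\item The same proof drops the stationarity assumption and the factor $(1-\theta)^{-2}$. It requires many observations only of those configurations that the algorithm actually uses (Theorem~\ref{thm:main}).
\item We specify how the original statement must treat restarts and its random hypothesis (Remark~\ref{rem:reading}), and justify both choices by counterexamples (Appendix~\ref{app:statement}).
\end{itemize}

\section{Problem Formulation}
\label{sec:problem}

\paragraph{SIS Infection Model.}
Let $\mathcal G=(V,E)$ be an undirected graph on $n$ vertices, with neighborhoods $\N(j)$ and maximum degree $\Delta$. In a configuration $x\in\{0,1\}^V$, vertex $j$ is infected if $x_j=1$ and susceptible if $x_j=0$. In each round all vertices update independently. An infected vertex recovers with probability $\pheal$, and a susceptible vertex $j$ becomes infected with probability
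\begin{equation}\label{eq:q}
q_j(x)=1-(1-\pinf)^{\sum_{i\in\N(j)}x_i}.
\end{equation}
The extinct configuration $\zero$ is absorbing. The \emph{restarted} chain of \citet{elahi} replaces the step from $\zero$ by a reseeding, which sets each vertex to $1$ independently with probability $\pinit$. We write $(\Psi^{(t)})_{t\ge0}$ for either chain, with any initial distribution, and put $\F_t=\sigma(\Psi^{(0)},\dots,\Psi^{(t)})$.

\paragraph{Observations.}
The dataset $\D$ consists of the transitions $(\Psi^{(t)},\Psi^{(t+1)})$ for $t$ in a fixed finite set $T_D$ of rounds, which need not be consecutive. A reseeding does not count as an infection, so the outcome recorded for vertex $j$ in round $t$ is
\[
B_j^{(t)}=\Psi_j^{(t+1)}\,\ind{\Psi^{(t)}\ne\zero}.
\]
This equals $\Psi_j^{(t+1)}$ except at a restart. The only property of the process that our proof uses is
\begin{equation}\label{eq:step}
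\PP\bigl(B_j^{(t)}=1\mid\F_t\bigr)=q_j(\Psi^{(t)})\qquad\text{whenever }\Psi_j^{(t)}=0.
\end{equation}

\paragraph{Learning Problem.}
Given $\D$, $\pinf$ and $\Delta$, the goal is to output $E$. Throughout,
\[
\gamma=\pinf(1-\pinf)^{\Delta-1}.
\]

\section{Learning the Graph}
\label{sec:learning}
We first describe the statistics used by \alg, then bound their error, and finally state the guarantee.

\subsection{Direct and Conditional Influence}
A \emph{cell of $j$} is a set of configurations obtained by requiring $x_j=0$ and fixing the states of some other vertices. Each other vertex is fixed to $0$, fixed to $1$ or left free, so $j$ has $3^{n-1}$ cells. For a set $C$ of configurations, let $\mathcal I(C)=\{t\in T_D:\Psi^{(t)}\in C\}$ be its set of visits, and let $I(C)=|\mathcal I(C)|$. For a cell $C$ of $j$, define
\[
\hat q_j(C)=\frac1{I(C)}\sum_{t\in\mathcal I(C)}B_j^{(t)},
\qquad
\bar q_j(C)=\frac1{I(C)}\sum_{t\in\mathcal I(C)}q_j(\Psi^{(t)}),
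\]
with both set to $0$ if $I(C)=0$. The first is the observed infection frequency. The second is random too, and takes the place of the stationary probability in the original analysis.

For $i\ne j$, $U\subseteq V\setminus\{i,j\}$ and $\psi\in\{0,1\}^U$, consider the cells
\[
A=\{x: x_j=0,\ x_i=1\},\qquad C_a=\{x: x_j=0,\ x_i=a,\ x_U=\psi\}\quad(a=0,1).
\]
The empirical \emph{direct} and \emph{conditional influences} of $i$ on $j$ are
\[
\hat\mu_{j|i}=\hat q_j(A),\qquad \hat\nu_{j|i,\psi}=\hat q_j(C_1)-\hat q_j(C_0).
\]
When these cells have been visited, the corresponding values of $\bar q_j$ can be read off from \eqref{eq:q}.

\paragraph{Inclusion.}
If $i\in\N(j)$, then $q_j\ge\pinf$ everywhere on $A$, so
\begin{equation}\label{eq:inc}
\bar q_j(A)\ge\pinf.
\end{equation}

\paragraph{Exclusion.}
If $\N(j)\subseteq U\cup\{i\}$, then $q_j$ is constant on each of $C_0$ and $C_1$. Writing $k$ for the number of neighbors of $j$ in $U$ that are infected under $\psi$, we get
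\begin{equation}\label{eq:exc}
\bar q_j(C_1)-\bar q_j(C_0)=
\begin{cases}
\pinf(1-\pinf)^k\ \ge\gamma & \text{if } i\in\N(j),\\
0 & \text{if } i\notin\N(j),
\end{cases}
\end{equation}
where the inequality holds because $k\le\Delta-1$ in the first case.

\subsection{Estimation of the Influences}
The algorithm selects its cells after seeing the data. We therefore bound the error on all frequently visited cells at once. The proof is in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:cells}
Let $\eps>0$, $0<\zeta\le1$ and
\begin{equation}\label{eq:m}
m=\frac1{2\eps^2}\log\frac{2n\,3^{n-1}}{\zeta}.
\end{equation}
With probability at least $1-\zeta$, we have $|\hat q_j(C)-\bar q_j(C)|<\eps$ for every vertex $j$ and every cell $C$ of $j$ with $I(C)\ge m$.
\end{lemma}

\subsection{Learning Algorithm and Guarantee}
Let $\psi^*_U(i,j)$ be the $\psi\in\{0,1\}^U$ that maximizes $\min\{I(C_0),I(C_1)\}$, with ties broken by any fixed rule. Given thresholds $\eps_\mu$ and $\eps_\nu$, \alg{} \citep[Algorithm~1]{elahi} runs two loops for each vertex $j$.
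\begin{enumerate}
\item \emph{Inclusion.} Form the set $S$ of all $i\ne j$ with $\hat\mu_{j|i}\ge\pinf-\eps_\mu$.
\item \emph{Exclusion.} For each $i\in S$ in turn, take $U=S\setminus\{i\}$ and $\psi=\psi^*_U(i,j)$. Remove $i$ from $S$ if $\hat\nu_{j|i,\psi}<\gamma-\eps_\nu$.
\end{enumerate}
The output $E_\D$ consists of the pairs $\{i,j\}$ such that $i$ survives both loops for $j$. We say that the run \emph{uses} a cell if it evaluates $\hat q_j$ on it.

\begin{theorem}[Learning Guarantee]\label{thm:main}
Let $\eps_\mu>0$, $0<\eps_\nu<\gamma/2$ and $0<\zeta\le1$. Put $\eps=\min\{\eps_\mu,\eps_\nu/2\}$, and define $m$ by \eqref{eq:m}. For every initial distribution, the following holds with probability at least $1-\zeta$: if every cell used by \alg{} has at least $m$ visits, then $E_\D=E$.
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. To recover the original statement, let $\theta<1$ be the contraction coefficient of the restarted chain, that is, the largest total variation distance between two rows of its transition matrix. Set
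\[
m_0=\frac{2}{(1-\theta)^2\eps^2}\log\frac{2n^2(1+2^{n-1})}{\zeta}.
\]
The count hypothesis of \citet{elahi} is the event $H$ that
\[
I\bigl(\{x: x_i=a,\ x_j=a',\ x_U=\psi^*_U(i,j)\}\bigr)\ge m_0
\]
for all $i\ne j$, all $U\subseteq V\setminus\{i,j\}$ and all $a,a'\in\{0,1\}$.

\begin{corollary}[Theorem~3.1 of \citealp{elahi}]\label{cor:original}
With the parameters of Theorem~\ref{thm:main}, $\PP(H\text{ and }E_\D\ne E)\le\zeta$. This holds in particular for the stationary restarted chain.
\end{corollary}

\begin{proof}
On $H$, every cell used has at least $m_0$ visits; the inclusion cells are the case $U=\emptyset$. Moreover, $\bigl(2n^2(1+2^{n-1})/\zeta\bigr)^2\ge n4^n/\zeta\ge 2n3^{n-1}/\zeta$, so $m\le(1-\theta)^2m_0/2\le m_0$.
\end{proof}

\begin{remark}\label{rem:reading}
Corollary~\ref{cor:original} makes two points in the original statement precise.

First, the printed estimator uses $\Psi_j^{(t+1)}$ even at a restart, whereas the original proof relies only on transitions from nonzero configurations \citep[Appendix~D.3]{elahi}. Our $B_j^{(t)}$ agrees with the printed estimator before extinction, which is the regime that the restarted chain is meant to describe. If reseedings are counted as infections, the statement is false in general (Example~\ref{ex:restart}). Proposition~\ref{prop:restart} extends our proof to that estimator under a nearly sharp condition.

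Second, $H$ is random. We read the guarantee as saying that, with probability at least $1-\zeta$, $H$ implies recovery. The corresponding statement conditioned on $H$ is false (Example~\ref{ex:conditional}).
\end{remark}

\begin{remark}\label{rem:theta}
Removing $\theta$ is an exponential gain on graphs of bounded degree when $\pheal<1$ is fixed. Consider the event that every vertex outside $\N(j)\cup\{j\}$ is susceptible after one step. It has probability $1$ if only $j$ is infected, and at most $\pheal^{\,n-\Delta-1}$ if every vertex is infected. Hence $1-\theta\le\pheal^{\,n-\Delta-1}$. Thus $m_0$ grows exponentially in $n$, while $m=O\bigl((n+\log(1/\zeta))/\eps^2\bigr)$.
\end{remark}

\section{Conclusion}
The guarantee for \alg{} follows from the one-step infection rule, Markov's inequality and a count of cells. The long-run behavior of the epidemic matters only in deciding how often each cell is visited. Like the original theorem, ours is stated in terms of these visits. Bounding the number of rounds needed to accumulate them is a separate question, which we have not addressed.

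\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Concentration Inequality}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
A Bernoulli variable $B$ with mean $q$ satisfies Hoeffding's bound
\begin{equation}\label{eq:hoeffding}
\EE\,e^{\lambda(B-q)}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R).
\end{equation}
Indeed, the logarithm of the left side vanishes at $\lambda=0$ together with its derivative, and its second derivative is $u(1-u)\le1/4$, where $u=qe^\lambda/(1-q+qe^\lambda)$.

Fix a vertex $j$, a cell $C$ of $j$, and $\lambda\in\{4\eps,-4\eps\}$. Define
\begin{align*}
W&=\prod_{t\in T_D}\exp\Bigl(\ind{\Psi^{(t)}\in C}\bigl[\lambda\bigl(B_j^{(t)}-q_j(\Psi^{(t)})\bigr)-\lambda^2/8\bigr]\Bigr)\\
&=\exp\Bigl(I(C)\bigl[\lambda\bigl(\hat q_j(C)-\bar q_j(C)\bigr)-2\eps^2\bigr]\Bigr).
\end{align*}
The indicator in the factor for round $t$ is $\F_t$-measurable, as are all earlier factors. By \eqref{eq:step} and \eqref{eq:hoeffding}, the factor for round $t$ has conditional mean at most $1$ given $\F_t$. Removing the factors from last to first gives $\EE W\le1$, and Markov's inequality gives $\PP(W\ge e^{2m\eps^2})\le e^{-2m\eps^2}$.

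If $I(C)\ge m$ and $|\hat q_j(C)-\bar q_j(C)|\ge\eps$, then $W\ge e^{2m\eps^2}$ for one of the two values of $\lambda$. There are $2n3^{n-1}$ triples $(j,C,\lambda)$, so the conclusion fails with probability at most $2n3^{n-1}e^{-2m\eps^2}=\zeta$.
\end{proof}

\subsection{Learning Guarantee}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:cells}, and suppose that every cell used has at least $m$ visits. Fix a vertex $j$.

\emph{Inclusion loop.} By \eqref{eq:inc}, every neighbor $i$ has $\hat\mu_{j|i}>\pinf-\eps\ge\pinf-\eps_\mu$. So this loop ends with $\N(j)\subseteq S$.

\emph{Exclusion loop.} Suppose that $\N(j)\subseteq S$ when $i$ is tested. Then $\hat\nu_{j|i,\psi}$ differs from the value in \eqref{eq:exc} by less than $2\eps\le\eps_\nu$. If $i$ is a neighbor, then $\hat\nu_{j|i,\psi}>\gamma-\eps_\nu$, and $i$ stays. Otherwise $\hat\nu_{j|i,\psi}<\eps_\nu<\gamma-\eps_\nu$, and $i$ is removed. In both cases $\N(j)\subseteq S$ still holds at the next test.

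The loop therefore ends with $S=\N(j)$. Since $j$ was arbitrary, $E_\D=E$.
\end{proof}

\section{Additional Results on the Statement}
\label{app:statement}
This appendix justifies Remark~\ref{rem:reading}. It is not needed for the proofs above.

\subsection{Counting Restarts as Infections}
In this subsection the chain is restarted, and $B_j^{(t)}$ is replaced by $\Psi_j^{(t+1)}$.

\begin{example}\label{ex:restart}
Let $\mathcal G$ be a single edge, with $\pinf=\pheal=\pinit=1/2$. The stationary chain is a sequence of independent uniform elements of $\{0,1\}^2$. As $|T_D|\to\infty$, we have $\PP(H)\to1$, and both empirical conditional influences tend to $0$ in probability. The exclusion threshold is $\gamma-\eps_\nu>1/4$. So with probability tending to $1$, the event $H$ holds and the algorithm misses the edge.
\end{example}

Define the \emph{bias} $b$ of an exclusion test as $\pinit$ times the fraction of the visits to its cell $C_0$ at which $\Psi^{(t)}=\zero$.

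\begin{proposition}\label{prop:restart}
With this estimator and the parameters of Theorem~\ref{thm:main}, the following holds with probability at least $1-\zeta$: if every cell used has at least $m$ visits, and every exclusion test of a true neighbor has $b\le\pinf-\gamma$, then $E_\D=E$.
\end{proposition}

\begin{proof}
Redefine $q_j(\zero)=\pinit$. Then \eqref{eq:step} holds, and hence so does Lemma~\ref{lem:cells}. Neither $A$ nor $C_1$ contains $\zero$. Thus \eqref{eq:inc} is unchanged, and the value in \eqref{eq:exc} decreases by $b$. For a non-neighbor, the new value is at most $0$. For a neighbor with $b>0$, we have $\zero\in C_0$, so $k=0$ and the new value is $\pinf-b\ge\gamma$. The argument of Appendix~\ref{app:theorem} now applies.
\end{proof}

The condition on $b$ is automatic for a test that involves no restart, and for every test if $\pinit\le\pinf-\gamma$. For an individual test it is sharp up to $2\eps_\nu$. Indeed, under the same error bounds, a neighbor tested with $\N(j)\subseteq S$ and $b\ge\pinf-\gamma+2\eps_\nu$ has $\hat\nu_{j|i,\psi}<\pinf-b+\eps_\nu\le\gamma-\eps_\nu$, and is removed.

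\subsection{Conditioning on the Counts}
Conditioning on an unlikely $H$ distorts the transition frequencies. The next example applies to either estimator.

\begin{example}\label{ex:conditional}
Take the stationary restarted chain on a triangle, with $\pinf=1/2$, $\pinit=1/4$ and $\pheal=r:=2^{-456}$. Let $\eps_\mu=1/4$, $\eps_\nu=1/10$ and $\zeta=1/2$. Put $M=\lceil m_0\rceil\ge200$ and $T_D=\{0,\dots,8M-1\}$.

Every transition has probability at least $r^3$, so every configuration has stationary probability at least $r^3$. The chain stays where it is with probability at least $4^{-3}$. A trajectory that spends $M$ consecutive rounds in each of the eight configurations satisfies $H$. Hence $\PP(H)\ge r^{24}2^{-48M}$.

If $H$ holds and $E_\D=E$, then some $\hat\mu_{j|i}$ is at least $1/4$ on a cell with at least $M$ visits. So $j$ becomes infected at least $M/4$ times, and recovers at least $M/4-1$ times, during $T_D$. A union bound over $j$ and the set of recovery rounds shows that this has probability at most $3\cdot2^{8M}r^{M/4-1}$. Since $M/4-25\ge M/8$,
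\[
\PP(E_\D=E\mid H)\le3\cdot2^{56M}r^{M/4-25}\le3\cdot2^{-M}<1-\zeta.
\]
\end{example}

\end{document}
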